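# A short proof of global convergence for the active-set L-BFGS algorithm for matrix approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Shen, Fan, Wang and Xue (2020) proposed an active-set L-BFGS algorithm for the dual of a semidefinite matrix approximation problem. They proved that its accumulation points are KKT points, provided that the iterates are bounded and the reduced L-BFGS matrices are uniformly positive definite and bounded. This paper gives a short, self-contained proof of that theorem. At a non-KKT accumulation point, a limit of the search directions is a feasible descent direction. One fixed trial stepsize therefore passes the line search test infinitely often, which is impossible. The proof needs no quantitative stepsize estimate. It keeps the assumption on the matrices, dispenses with bounded iterates, and uses only the continuous differentiability of the objective.

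**Keywords** Matrix approximation · Active set · L-BFGS · Nonmonotone line search · Global convergence

**Mathematics Subject Classification** 65K05 · 90C30 · 90C53

## 1 Introduction

Let $C,A_1,\dots,A_m$ be symmetric $n\times n$ matrices and let $b\in\mathbb R^m$. The matrix approximation problem in the Frobenius norm is

$$
\begin{cases}
\min & \frac12\|X-C\|_F^2\\
\text{s.t.} & \langle A_i,X\rangle=b_i,\quad i\in\mathcal E=\{1,\dots,p\},\\
& \langle A_i,X\rangle\ge b_i,\quad i\in\mathcal I=\{p+1,\dots,m\},\\
& X\in\mathcal S^n_+,
\end{cases}\tag{1.1}
$$

where $\mathcal S^n_+$ is the positive semidefinite cone. It includes the nearest correlation matrix problem of Higham (2002). Writing $(\cdot)_+$ for the projection onto $\mathcal S^n_+$, its dual is

$$
\begin{cases}
\min & \phi(y):=\frac12\big\|\big(C+\sum_{i=1}^m y_iA_i\big)_+\big\|_F^2-b^Ty-\frac12\|C\|_F^2\\
\text{s.t.} & y\in\Omega:=\{y\in\mathbb R^m\mid y_i\ge0,\ i\in\mathcal I\}.
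\end{cases}\tag{1.2}
$$

The function $\phi$ is continuously differentiable on $\mathbb R^m$ (Zarantonello 1971; Malick 2004). We use no other property of it.

Problem (1.2) has only bound constraints. For such problems, Bertsekas (1982) introduced projected Newton methods in which the tolerance for estimating the active set is tied to the KKT residual. Ni and Yuan (1997) combined limited memory steps for the free variables with truncated gradient steps for the others. Shen et al. (2020) added a second candidate direction and the nonmonotone line search of Zhang and Hager (2004), and applied the resulting method to (1.2).

The main result of Shen et al., their Theorem 3.9, is the global convergence of this method. Their proof, the only one known to us, passes through six lemmas and two auxiliary theorems. It estimates the largest feasible stepsize, bounds the accepted stepsize from below using a Lipschitz constant of $\nabla\phi$, and ends with a summability argument. We instead examine the line search only once, at the accumulation point. There, feasibility is a matter of signs, and an acceptable stepsize exists by the definition of the derivative.

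The ingredients are classical. Bertsekas (1982) used the fact that the active-set tolerance stays away from zero near a nonstationary point. Deriving a contradiction from a locally uniform decrease is the approach of Polak (1971), and passing to the limit with one Armijo trial stepsize held fixed appears, for example, in Fliege and Svaiter (2000). Lemma 3.2 below goes back to Zhang and Hager (2004); see also De Marchi (2023, Lemma 4.2) and Yagishita (2025, Proposition 3.1). Our contribution is to show that, once the search direction is written in terms of the KKT residual, these ideas replace the entire stepsize analysis.

Section 2 states the algorithm. Section 3 proves the theorem and compares the proof with earlier arguments. Section 4 concludes.

## 2 Active-set L-BFGS algorithm

Let $P_\Omega$ be the projection onto $\Omega$, and define the KKT residual $R(y)=y-P_\Omega(y-\nabla\phi(y))$. The map $R$ is continuous, and

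$$
R_i(y)=\begin{cases}\nabla_i\phi(y), & i\in\mathcal E,\\ \min\{y_i,\nabla_i\phi(y)\}, & i\in\mathcal I.\end{cases}\tag{2.1}
$$

Thus $y$ is a KKT point of (1.2) exactly when $R(y)=0$. At an iterate $y^k$ we write $g^k=\nabla\phi(y^k)$ and $R^k=R(y^k)$.

### 2.1 L-BFGS matrices

Let $\bar H^k$ be the symmetric $m\times m$ inverse Hessian approximation that the L-BFGS formula builds from the most recent pairs $(y^{j+1}-y^j,\ g^{j+1}-g^j)$; see Nocedal and Wright (2006, Chapter 7). Apart from its symmetry, it enters the analysis only through assumption (A2) below.

### 2.2 Active set and search direction

Fix $\epsilon\in(0,\frac13)$ and put $\epsilon^k=\min\{\epsilon,\|R^k\|\}$. The estimated active set and the free set are

$$
J^k=\{i\in\mathcal I\mid 0\le y_i^k\le\epsilon^k\},\qquad F^k=\{1,\dots,m\}\setminus J^k .
$$

Let $H^k$ be the principal submatrix of $\bar H^k$ indexed by $F^k$. The safe step $d^{k1}$ and the fast step $d^{k2}$ agree on the free set:

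$$
d^{k1}_{F^k}=d^{k2}_{F^k}=-H^kg^k_{F^k}.\tag{2.2}
$$

For $i\in J^k$, they are

$$
d_i^{k1}=-\min\{y_i^k,g_i^k\}=-R_i^k,\qquad
d_i^{k2}=\begin{cases}-y_i^k, & g_i^k\ge-\epsilon^k,\\ -g_i^k, & g_i^k<-\epsilon^k.\end{cases}\tag{2.3}
$$

With $\gamma\in(0,\frac12)$ fixed, the search direction is

$$
d^k=\begin{cases}d^{k2}, & (g^k)^Td^{k2}\le\gamma\,(g^k)^Td^{k1},\\ d^{k1}, & \text{otherwise.}\end{cases}\tag{2.4}
$$

### 2.3 Algorithm

**Algorithm 1** (Shen et al. 2020, Algorithm 2). Choose $y^0\in\mathbb R^m$, $\sigma\in(0,\frac12)$, $t,\delta\in(0,1)$ and a stopping tolerance $\varepsilon\ge0$. Set $Q^0=1$ and $\phi_p^0=\phi(y^0)$. For $k=0,1,\dots$, as long as $\|R^k\|>\varepsilon$:

1. Compute $d^k$ from (2.4).
2. Let $\alpha^k$ be the largest $\alpha\in\{1,t,t^2,\dots\}$ such that
$$
\phi(P_\Omega(y^k+\alpha d^k))\le\phi_p^k+\sigma\alpha\,(g^k)^Td^k.\tag{2.5}
$$
3. Set $y^{k+1}=P_\Omega(y^k+\alpha^kd^k)$, $Q^{k+1}=\delta Q^k+1$ and
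$$
\phi_p^{k+1}=\phi_p^k+\frac{\phi(y^{k+1})-\phi_p^k}{Q^{k+1}}.\tag{2.6}
$$

*Remark 2.1* This is the original iteration in shorter notation. Shen et al. define $d_i^{k1}$ on $J^k$ in three cases:

- it is $0$ if $y_i^k=0$ and $g_i^k\ge0$;
- it is $-g_i^k$ if $g_i^k<0$;
- it is $-\min\{y_i^k/g_i^k,1\}\,g_i^k$ if $y_i^k>0$ and $g_i^k\ge0$, read as $0$ when $g_i^k=0$.

In each case the value is $-\min\{y_i^k,g_i^k\}$. Likewise, (2.6) rearranges their update $\phi_p^{k+1}=(\delta Q^k\phi_p^k+\phi(y^{k+1}))/Q^{k+1}$. We also allow $\varepsilon=0$.

## 3 Convergence analysis

Shen et al. make the following two assumptions. We need only the second.

- **(A1)** The iterates $y^k$ lie in a bounded convex set.
- **(A2)** There are constants $0<a\le\bar a$ such that $a\|v\|^2\le v^TH^kv\le\bar a\|v\|^2$ for all $k$ and all $v$.

The first lemma collects the properties of the search direction.

**Lemma 3.1** *Suppose that (A2) holds, and let $c=\gamma\min\{1,a\}$. Then*

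*(i) $d_i^k\ge-y_i^k$ for all $i\in J^k$;*

*(ii) $(g^k)^Td^k\le0$, and $(g^k)^Td^k\le-c\|R^k\|^2$ if $y^k\in\Omega$.*

*Proof* (i) In (2.3), $-\min\{y_i^k,g_i^k\}\ge-y_i^k$, while $d_i^{k2}$ is either $-y_i^k$ or positive.

(ii) If $i\in\mathcal E$ or $y_i^k\ge0$, then (2.1) gives either $R_i^k=g_i^k$ or $0\le R_i^k<g_i^k$. In both cases,

$$
(R_i^k)^2\le g_i^kR_i^k\le(g_i^k)^2.\tag{3.1}
$$

This applies to every $i\in J^k$, so by (A2),

$$
-(g^k)^Td^{k1}=\sum_{i\in J^k}g_i^kR_i^k+(g^k_{F^k})^TH^kg^k_{F^k}\ \ge\ \sum_{i\in J^k}(R_i^k)^2+a\sum_{i\in F^k}(g_i^k)^2 .
$$

The right-hand side is nonnegative. If $y^k\in\Omega$, then (3.1) applies to every $i$, and the right-hand side is at least $\min\{1,a\}\|R^k\|^2$. Finally, since $\gamma<1$, both choices in (2.4) satisfy $(g^k)^Td^k\le\gamma(g^k)^Td^{k1}$. □

The second lemma shows that the reference values $\phi_p^k$ are nonincreasing and dominate the function values.

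**Lemma 3.2** *Suppose that (A2) holds. Then every completed iteration satisfies*

$$
\phi(y^{k+1})\le\phi_p^{k+1}\le\phi_p^k+(1-\delta)\sigma\alpha^k(g^k)^Td^k\le\phi_p^k.\tag{3.2}
$$

*Proof* By (2.5) and Lemma 3.1(ii), the numerator in (2.6) is at most $\sigma\alpha^k(g^k)^Td^k\le0$. The denominator $Q^{k+1}=1+\delta+\dots+\delta^{k+1}$ lies between $1$ and $1/(1-\delta)$. □

We can now prove Theorem 3.9 of Shen et al. (2020), without (A1).

**Theorem 3.3** *Let $\phi:\mathbb R^m\to\mathbb R$ be continuously differentiable, as it is in (1.2). Let $\{y^k\}_{k\ge0}$ be an infinite sequence generated by Algorithm 1, and suppose that (A2) holds. Then every accumulation point of $\{y^k\}$ is a KKT point of $\min_{y\in\Omega}\phi(y)$.*

*Proof* Suppose that $y^k\to y^*$ along an infinite index set $\mathcal K$ and that $R(y^*)\ne0$. All $y^k$ with $k\ge1$ lie in $\Omega$, and hence so does $y^*$. By (2.2), (2.3) and (A2), the directions $d^k$ are bounded along $\mathcal K$. After shrinking $\mathcal K$, we may assume that $d^k\to d^*$ along $\mathcal K$.

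The limit $d^*$ is a feasible descent direction at $y^*$. Indeed, Lemma 3.1(ii) gives

$$
s:=\nabla\phi(y^*)^Td^*\le-c\|R(y^*)\|^2<0 .
$$

If $i\in\mathcal I$ and $y_i^*=0$, then $i\in J^k$ for all large $k\in\mathcal K$, because $y_i^k\to0$ while $\epsilon^k\to\min\{\epsilon,\|R(y^*)\|\}>0$. Lemma 3.1(i) then gives $d_i^*\ge0$. Hence $y^*+\alpha d^*\in\Omega$ for all small $\alpha>0$.

It follows that $\phi(P_\Omega(y^*+\alpha d^*))=\phi(y^*)+\alpha s+o(\alpha)$ as $\alpha\downarrow0$. Since $s<0$ and $\sigma<1$, we can fix $\bar\alpha\in\{1,t,t^2,\dots\}$ with

$$
\phi(P_\Omega(y^*+\bar\alpha d^*))<\phi(y^*)+\sigma\bar\alpha\,\nabla\phi(y^*)^Td^*.\tag{3.3}
$$

By continuity, (3.3) holds with $(y^k,d^k)$ in place of $(y^*,d^*)$ for all large $k\in\mathcal K$. As $\phi(y^k)\le\phi_p^k$, the stepsize $\bar\alpha$ satisfies (2.5) for these $k$, so $\alpha^k\ge\bar\alpha$.

By (3.2), the nonincreasing sequence $\{\phi_p^k\}$ therefore drops by at least $\frac12(1-\delta)\sigma\bar\alpha|s|$ infinitely often, and so tends to $-\infty$. This contradicts $\phi_p^k\ge\phi(y^k)\to\phi(y^*)$ along $\mathcal K$. □

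*Remark 3.1* The same argument shows that, under (A2), the line search terminates at every non-KKT iterate $y^k\in\Omega$. By Lemma 3.1, $d^k$ is a feasible descent direction at $y^k$, and nothing more was used to obtain (3.3). Thus Algorithm 1 is well defined whenever $y^0\in\Omega$. If $y^0\notin\Omega$, only the first line search can fail, and Theorem 3.3 covers every infinite run from such a point.

*Remark 3.2* If (A1) holds as well as (A2), then every subsequence of an infinite run has an accumulation point. Theorem 3.3 and the continuity of $R$ then give $R^k\to0$. In particular, for $y^0\in\Omega$ and $\varepsilon>0$, the algorithm stops after finitely many iterations.

*Remark 3.3* The table shows what becomes of each part of the original proof. The numbers in the left column refer to Shen et al. (2020).

| Original proof | Present proof |
|---|---|
| Descent, and its relation to $\lVert d^{k1}\rVert$ (Lemmas 3.1, 3.4) | Lemma 3.1(ii) |
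| Passage from $d^{k1}=0$, or $d^{k1}\to0$, to the KKT conditions (Theorem 3.2, Remark 3.1) | Not needed, since descent is measured by the continuous map $R$ |
| Lower bounds on the feasible stepsize (Lemmas 3.3, 3.6) | Lemma 3.1(i) and the sign of $d_i^*$ |
| Global bound on $d^k$ (Lemma 3.5) | Boundedness along one convergent subsequence |
| Lower bound on $\alpha^k$ from a Lipschitz constant (Theorem 3.7, Lemma 3.8) | Continuity in (3.3) |
| Reference values and summability (Remarks 2.1, 2.2, proof of Theorem 3.9) | Lemma 3.2 and the final contradiction |

Convergence proofs for related algorithms commonly follow the last rejected stepsize along a subsequence on which it tends to zero. Cristofari et al. (2017) do so for a projected search, and must control the effect of the projection at these moving trial points. De Marchi (2023, Lemma 4.4) and Yagishita (2025, Theorem 3.1) do so for averaged nonmonotone searches. They treat vanishing and nonvanishing stepsizes separately and apply the mean value theorem. With $\bar\alpha$ fixed at the limit point, none of these steps is required.

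## 4 Conclusion

We proved the global convergence theorem of Shen et al. (2020) from two elementary lemmas and one continuity argument. Assumption (A2) on the L-BFGS matrices remains a hypothesis, as in the original theorem. Bounded iterates, convexity and a Lipschitz gradient are not needed, so the result holds for every continuously differentiable objective minimized over $\Omega$.
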